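# FlipIter: A Constant-Delay Algorithm for Listing Intervention Results and Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment splits a Markov Equivalence Class (MEC) of causal DAGs into interventional classes, one for each possible result. The LazyIter algorithm visits the results of a single-node intervention by editing one result into the next, at a cost of $O(n\Delta+\Delta^3)$ per edit on a graph with $n$ nodes and maximum degree $\Delta$. We ask how cheap such an edit can be, and show that constant time suffices for every family of interventions. We represent a result by the directions of the edges cut by the interventions, which determine it. After polynomial preprocessing, and in polynomial space, our algorithm lists all results with $O(1)$ operations and at most three edge reversals between consecutive outputs. Three reversals are sometimes necessary. As a special case, the DAGs of any MEC can be listed with constant delay, where the best previous delay was linear in the size of the graph. Complete interventional essential graphs can be listed with linear delay, and we show that constant delay is impossible in that format.

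## 1 Introduction

Observational data determine a causal Directed Acyclic Graph (DAG) only up to its MEC, and interventions are needed to narrow the class down. The result of an experiment is unknown when it is chosen, so design rules score a candidate by going through its possible results (He & Geng, 2008; Hauser & Bühlmann, 2014). The same list is needed for estimating joint effects, where it appears as the list of jointly valid parent sets of several nodes (Nandy et al., 2017). When every node is targeted separately, the results are the DAGs of the MEC themselves.

Previous work treats the two ends of this range. For one single-node target, results correspond to cliques among the neighbors of the target. AhmadiTeshnizi et al. (2020) proposed LazyIter, which derives each result from an earlier one in $O(n\Delta+\Delta^3)$ operations. The cliques alone can be listed in constant time each (Kiyomi & Uno, 2006). For the whole MEC, Wienöbst et al. (2023b) achieved delay $O(n+m)$ on graphs with $m$ edges. With a separate and slower procedure, they also ordered the MEC so that consecutive DAGs differ in at most three edges. Fast Gray codes are known for the perfect elimination orderings of a chordal graph (Chandran et al., 2003) and for its acyclic orientations (Cardinal et al., 2023). Neither lists an MEC efficiently, since the first repeats DAGs and the second allows v-structures.

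In this paper, we ask how far the idea of reusing the previous result can be pushed, for arbitrary experiments. We answer with an algorithm called "FlipIter". Our contributions are the following:

- For any number of targets of any size, FlipIter lists all intervention results with constant worst-case delay and at most three reversals per step. Both bounds are optimal.
- For listing an MEC, this reduces the delay from $O(n+m)$ to $O(1)$, at the price of polynomial preprocessing.
- For experiment design, we list complete interventional essential graphs with delay $O(n+m)$ for any intervention family. We also give instances in which any two of these graphs differ in many edges.

We build on several known ideas. Our partition of the results extends the partition of an MEC behind the Clique-Picking counting algorithm (Wienöbst et al., 2023a). Inside a clique we orient edges node by node, as Squire (1998) does for acyclic orientations. The objects listed there generalize indecomposable permutations, which King (2006) generated. Walking along a spanning tree of the solutions is reverse search (Avis & Fukuda, 1996), and printing by depth parity goes back to Sekanina (1960); see also Nakano & Uno (2004). The main new step is a spanning tree of the results in which every move reverses one edge and takes constant time.

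Section 2 fixes terminology and Section 3 presents FlipIter. Sections 4 and 5 apply it to listing an MEC and to experiment design. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Graph Terminology

We write $ne(v)$ and $pa(v)$ for the neighbors and parents of a node $v$, and $[k]$ for $\{1,\dots,k\}$. An edge $a\to b$ *enters* a set $X$ if $b\in X$ and $a\notin X$. A DAG *starts with* $X$ if none of its edges enters $X$. A *v-structure* is an induced subgraph $a\to b\leftarrow c$.

A UCCG is an undirected connected chordal graph. Unless stated otherwise, $G(V,E)$ is a UCCG with $n$ nodes and $m$ edges. We use three standard facts (Blair & Peyton, 1993).

- **(G1)** A node adjacent to both ends of an induced path, and not on it, is adjacent to the whole path.
- **(G2)** There are at most $n$ maximal cliques. They can be arranged in polynomial time in a *clique tree*, in which the cliques containing any given node form a subtree. The *separator* of a tree edge is the intersection of its two cliques. Deleting it from the graph separates the remaining nodes on the two sides of that edge.
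- **(G3)** Every ordering of a clique extends to an acyclic orientation that starts with this clique and has no v-structures.

We work on a RAM with words of logarithmic length. As usual for Gray codes, the current object is kept in an array, and an output signals that the array holds the next object. The *delay* is the largest number of operations between consecutive outputs.

### 2.2 Causal Model

The MEC represented by $G$ is the set $\mathbf D(G)$ of its acyclic orientations without v-structures. An edge $u\to v$ is *covered* if $pa(v)=pa(u)\cup\{u\}$. Chickering (1995) showed that reversing a covered edge preserves the MEC. He also showed that two members of an MEC are joined by a sequence of such reversals, computable in polynomial time, that reverses each edge on which they differ once and no other edge.

An intervention family $\mathcal I$ is a set of targets $I\subseteq V$. Observational data are always assumed available. We use the following results of Hauser & Bühlmann (2012).

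- **(H1)** Two DAGs of an MEC are $\mathcal I$-Markov equivalent if and only if, for each $I\in\mathcal I$, they have the same skeleton after all edges with their head in $I$ are deleted.
- **(H2)** The union $\mathcal E_{\mathcal I}(D)$ of the class of $D$, called its $\mathcal I$-essential graph, has no partially directed cycle and no induced $a\to b-c$. Its undirected components, called chain components, are UCCGs. The class is obtained by orienting these independently, without cycles or v-structures.

Following AhmadiTeshnizi et al. (2020), the *intervention result space* is
$$\mathcal{IR}_{\mathcal I}(G)=\{\mathcal E_{\mathcal I}(D):D\in\mathbf D(G)\}.$$

**Definition 1.** The *color* $c(v)$ of a node is the set of targets containing it. An edge is *cut* if its ends have different colors. The *trace* of an orientation is its restriction to the cut edges.

**Proposition 1.** *Two DAGs in $\mathbf D(G)$ give the same intervention result if and only if they have the same trace.*

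For single-node targets, the trace is the list of their parent sets.

## 3 FlipIter

**Theorem 1.** *Let $G$ be a UCCG and $\mathcal I$ any intervention family. After preprocessing time polynomial in $n$ and $|\mathcal I|$, and in polynomial space, FlipIter outputs the trace of each member of $\mathcal{IR}_{\mathcal I}(G)$ exactly once. Between consecutive outputs it performs $O(1)$ operations and reverses at most three edges.*

We first partition the traces into products of smaller sets. A *region* is either $V$ or a connected component of $G-K$ for a maximal clique $K$. There are $O(n^2)$ regions. The *boundary* $\partial W$ of a region $W$ consists of its neighbors outside $W$, and is a clique.

Let $\mathbf D(W)$ be the set of acyclic orientations of $G[W]$ in which
$$pa(v)\cup(ne(v)\setminus W)\ \text{ is a clique for every }v\in W. \tag{1}$$
Let $\mathcal R(W)$ be the set of their traces. Our goal is to list $\mathcal R(V)$.

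The *core* $J$ of $W$ is the subgraph induced by the nodes of $W$ that are adjacent to all of $\partial W$. Fix a rooted clique tree of $J$. For each maximal clique $C$ of $J$, define:

- $\mathcal F(C)$, the set of separators on the path from the root to $C$ that are contained in $C$.
- $\mathcal A(C)$, the set of acyclic orientations of the cut edges inside $C$ in which every member of $\mathcal F(C)$ is entered by some edge.
- The *block* $B(C)=\mathcal A(C)\times\mathcal R(W_1)\times\dots\times\mathcal R(W_t)$, where $W_1,\dots,W_t$ are the components of $G[W\setminus C]$. The cut edges between $C$ and $W\setminus C$ are directed away from $C$.

**Theorem 2.** *The core of a region $W$ is a nonempty UCCG. For each of its maximal cliques $C$, the sets $W_i$ are regions, and $C$ can be ordered so that the members of $\mathcal F(C)$ are nonempty proper initial segments. The set $\mathcal R(W)$ is the disjoint union of the blocks $B(C)$.*

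Listing the blocks one after another would not prove Theorem 1, because passing from one block to the next can reverse many edges. We therefore connect the traces by single reversals.

A *flip tree* on a set of orientations, called *states*, is a rooted spanning tree in which adjacent states differ in one edge. We write $T_z$ for the subtree of $T$ rooted at $z$. Flip trees $T^1,\dots,T^t$ on disjoint edge sets have a *product* $T^1\otimes\dots\otimes T^t$. Its states are tuples, and the parent of a tuple is obtained by replacing its last non-root coordinate by that coordinate's parent. The product is associative and its depth is the sum of the depths. If $z_j$ is the last non-root coordinate of a tuple, the subtree at that tuple is a copy of
$$T^j_{z_j}\otimes T^{j+1}\otimes\dots\otimes T^t. \tag{2}$$

The factor $\mathcal A(C)$ is handled by a data structure that we call a *cursor*.

**Lemma 1.** *Every nonempty $\mathcal A(C)$ has a flip tree $S(C)$ of depth at most $m$. Membership, the parent of a state, and a cursor placed at a given state are computable in polynomial time. In $O(1)$ operations, a cursor can find the first or next child of its state (or report that there is none), move to that child, or move back.*

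Suppose that flip trees $T(W')$ have been built for all regions smaller than $W$. Each nonempty block then has the *block tree* $S(C)\otimes T(W_1)\otimes\dots\otimes T(W_t)$. These trees can be joined by changing the parents of only polynomially many states.

**Lemma 2.** *Every $\mathcal R(W)$ has a flip tree $T(W)$ of depth at most $2m|W|$ and a polynomial-size subset $\Sigma(W)$, its spine, with the following property: at every state outside the spine, the subtree of $T(W)$ equals the subtree of the block tree. All spines can be built in polynomial time. Membership, parents and children in $T(W)$ are then computable in polynomial time.*

An *atom* is a tree with at least two states, of one of two kinds. A *table atom* is a subtree $T(W)_z$ with $z\in\Sigma(W)$. A *clique atom* is a subtree of some $S(C)$.

**Lemma 3.** *Every subtree $T(W)_z$ is a product of at most $n$ atoms on pairwise disjoint sets of nodes. This sequence of atoms, called the word of the subtree, is computable in polynomial time.*

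A one-state tree has the empty word, and the word of a clique atom is the atom itself. For each child $z$ of the root of a table atom $A$, we store the edge reversed and the word of $A_z$. Each occurrence of a clique atom in a stored word receives its own cursor. Algorithm 1 then traverses $T(V)$ with a stack of atoms, which is passed by value.

**Algorithm 1: FlipIter**

```
Input: UCCG G(V,E), intervention family I
 1: Build the spines, the stored words and their cursors
 2: y ← root of T(V)
 3: Visit(word of T(V), 0)
---------------------------------------------------------------
function Visit(σ, d)
 4: if d is even then output y
 5: while σ is not empty do
 6:    Remove the first atom A from σ
 7:    for each child z of the root of A, reached by reversing e, do
 8:       Reverse e in y
 9:       Visit(word of A_z followed by σ, d + 1)
10:       Reverse e in y
11: if d is odd then output y
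```

The root of every atom has a child, so the algorithm never spends time on a part of the graph in which nothing can change.

## 4 Listing an MEC

Chain components are oriented independently, so FlipIter extends beyond UCCGs.

**Corollary 1.** *Given an essential graph or an interventional essential graph, the DAGs it represents can be listed with constant delay and at most three reversals per step, after polynomial preprocessing and in polynomial space. The same holds for the traces of any further intervention family.*

Each step changes at most six parent sets. Hence a score $\sum_v f_v(pa(v))$ can be evaluated on the whole class with at most six new local scores per DAG.

The classical obstruction to Hamiltonian paths in squares of trees shows that three reversals are needed.

**Proposition 2.** *There is a UCCG for which every ordering of $\mathbf D(G)$ has two consecutive DAGs that differ in at least three edges.*

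## 5 Experiment Design

Some design objectives depend on all directed edges of a result, including those implied by the trace. These can be recovered during the traversal.

**Theorem 3.** *For every UCCG $G$ and intervention family $\mathcal I$, the graphs in $\mathcal{IR}_{\mathcal I}(G)$ can be listed with delay $O(n+m)$, after polynomial preprocessing and in polynomial space.*

Since $m\le n\Delta/2$, this removes the $\Delta^3$ term of LazyIter, and it covers any number of targets of any size. In particular, the number of oriented edges under every result of a given experiment can be computed in time $O((n+m)|\mathcal{IR}_{\mathcal I}(G)|)$ after preprocessing.

Constant delay is impossible for complete essential graphs, even with one target.

**Proposition 3.** *For all $s\ge t\ge1$, there is a UCCG with $m\le 3ts^2$ edges and a single-node target with $2^t$ results, any two of which differ in at least $s^2$ edges. Every listing of these graphs therefore changes at least $m/(3\log_2|\mathcal{IR}_{\mathcal I}(G)|)$ edges at every step.*

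## 6 Conclusion

We showed that the results of any experiment, and in particular the DAGs of any MEC, can be listed with constant delay and three reversals per step. The contribution is theoretical: we have not implemented FlipIter, and its preprocessing bound is a polynomial of high degree. It remains open whether linear preprocessing suffices, and whether the class size or the number of oriented edges can also be updated in constant time.

## A Appendices

### A.1 Proof of Proposition 1

Delete the edges with their head in a target $I$. Edges inside $I$ always disappear and edges outside $I$ always remain. An edge with exactly one end in $I$ remains if and only if it points out of $I$. The claim follows from (H1). ∎

### A.2 Proof of Theorem 2

**The core.** Choose $v\in W$ with the most neighbors in $\partial W$, and suppose that it is not adjacent to $s\in\partial W$. Take a shortest path in $W$ from $v$ to a neighbor $v'$ of $s$, and append $s$. This path is induced. Every neighbor of $v$ in $\partial W$ is adjacent to both its ends, and hence to $v'$ by (G1). So $v'$ has more neighbors in $\partial W$ than $v$, a contradiction. Thus $J$ is nonempty. By (G1), a shortest path in $W$ between two core nodes stays in the core, so $J$ is connected.

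For a maximal clique $C$ of $J$, the clique $K=C\cup\partial W$ is maximal in $G$. Each $W_i$ is a component of $G-K$, and so is a region.

**The ordering.** Order the nodes of $J$ by increasing depth of the highest clique containing them, breaking ties arbitrarily. Call this the *reference order*. Let $X\in\mathcal F(C)$. Nodes of $X$ occur above the tree edge of $X$, while nodes of $C\setminus X$ occur only below it. Hence $X$ is an initial segment of $C$. It is nonempty because $J$ is connected, and proper because a separator is not a maximal clique.

**Products.** Consider orientations of $G[W]$ that start with $C$. Condition (1) always holds at a node of $C$. At a node of $W_i$ it coincides with condition (1) for the region $W_i$. This gives:

> **(P)** The members of $\mathbf D(W)$ that start with $C$ are obtained by choosing, independently, an ordering of $C$ and a member of each $\mathbf D(W_i)$.

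An acyclic orientation of the cut edges in $C$ extends to an ordering of $C$. So every member of $B(C)$ is the trace of a member of $\mathbf D(W)$ that starts with $C$.

**Every trace lies in a block.** Let $y\in\mathcal R(W)$. Among the members of $\mathbf D(W)$ with trace $y$, choose $D$ with the fewest edges of $J$ directed against the reference order.

We grow a clique $Q$ of $J$ with which $D$ starts, beginning with $Q=\emptyset$. If $Q$ is not maximal, let $\mathrm{top}(Q)$ be the highest maximal clique containing it. Let $U$ be the component of $J-Q$ containing $\mathrm{top}(Q)\setminus Q$. Among the nodes of $U$ adjacent to all of $Q$, take the first one, $v$, in a topological order of $D$.

All nodes of $Q$ are parents of $v$. By (1), any other parent would be adjacent to all of $Q\cup\partial W$. It would then lie in $U$, contrary to the choice of $v$. So $D$ starts with $Q\cup\{v\}$. We continue until we reach a maximal clique $C$.

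No $X\in\mathcal F(C)$ is an initial segment of the order that $D$ induces on $C$. Otherwise $Q=X$ at some stage. The clique $\mathrm{top}(X)$ is above the tree edge of $X$, and $C$ is below it. So $U$ is disjoint from $C\setminus X$, although the next node was chosen in both sets.

Suppose now that no cut edge inside $C$ enters some $X\in\mathcal F(C)$. Reverse all edges from $C\setminus X$ to $X$. There is at least one, and none is cut. This moves $X$ to the front of $C$, so by (P) it gives a member of $\mathbf D(W)$ with trace $y$. That member has fewer edges against the reference order, a contradiction. Hence $y\in B(C)$.

**The blocks are disjoint.** We first prove a claim.

*Claim.* Let $D^*\in\mathbf D(W)$ start with a maximal clique $C^*\ne C$ of $J$. Let $X$ be the first separator contained in $C$ on the tree path from $C^*$ to $C$. Then no edge of $D^*$ goes from $C\setminus X$ to $X$.

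Write the path as $C^*=C_0,\dots,C_r=C$, with separators $X_j=C_{j-1}\cap C_j$, and let $X=X_i$. Suppose $a\to b$ with $a\in C\setminus X$ and $b\in X$. Note that $a$ lies in none of $C_0,\dots,C_{i-1}$.

Let $Z$ consist of $b$ and its descendants in $D^*[J]$. Any node $p\in J\setminus Z$ with a neighbor $z\in Z$ is a parent of $b$. Indeed, $p\to z$. As there are no v-structures, $p$ is adjacent to the predecessor of $z$ on a directed path from $b$, and so is a parent of that node too. Repeating this argument reaches $b$.

Since $D^*$ starts with $C_0$ and $a\notin C_0$, the clique $C_0$ misses $Z$. The clique $C_{i-1}$ contains $b$. So for some $j<i$, the clique $C_{j-1}$ misses $Z$ and $C_j$ meets it. All nodes of $X_j$ are then parents of $b$, and hence adjacent to $a$. By (G2), they lie in $X$. Thus $X_j\subseteq C$, contrary to the choice of $i$. This proves the claim.

Now suppose $y\in B(C)\cap B(C^*)$ with $C\ne C^*$. Define $X$ as in the claim, and define $X^*$ with the roles of the cliques exchanged. By the claim, no edge of $y$ inside $C$ enters $X$, so $X\notin\mathcal F(C)$. Likewise $X^*\notin\mathcal F(C^*)$.

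Therefore the tree edge of $X$ lies between $C^*$ and the lowest common ancestor of the two cliques, and the tree edge of $X^*$ lies between that ancestor and $C$. Since $X\subseteq C$, the subtree property gives $X\subseteq X^*$. Symmetrically, $X^*\subseteq X$. So $X$ is the separator of an edge on the path from the root to $C$, and $X\in\mathcal F(C)$. This is a contradiction. ∎

### A.3 Proof of Lemma 1

If $C$ has one color, then $\mathcal A(C)$ has at most one state. Assume that it has at least two colors. Its cut edges then form a connected complete multipartite graph. In this proof, "edge" means a cut edge inside $C$.

By Theorem 2, identify $C$ with $[k]$ so that $\mathcal F(C)=\{[p]:p\in M\}$ for some $M\subseteq[k-1]$. The root $\rho$ directs every edge from its larger end to its smaller end. By connectivity, $\rho\in\mathcal A(C)$.

**Layers.** Split a topological order of an acyclic orientation into maximal runs of one color, called *layers*. The layers do not depend on the order chosen, since the first consists of the sources, and so on. Every node has a directed path to each node in a later layer. Hence reversing $i\to a$ preserves acyclicity exactly when the layer $L'$ of $a$ immediately follows the layer $L$ of $i$.

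The cursor keeps a doubly linked list of layers. Each layer is a doubly linked list of nodes, and each node points to its layer. The reversal replaces $L,L'$ by
$$L\setminus\{i\},\quad\{a\},\quad\{i\},\quad L'\setminus\{a\}.$$
Empty layers are deleted. If $\{a\}$ or $\{i\}$ is now next to a layer of its own color, its single node is appended to that layer. This changes $O(1)$ pointers, which we log so that the move can be undone exactly.

**The tree.** For $x\in\mathcal A(C)$, define a path from $\rho$ to $x$ in phases $i=1,\dots,k$. Let $Y_i$ be the set of $a<i$ with $a\to i$ in $x$. Phase $i$ reverses the edges $i\to a$ with $a\in Y_i$, in the order in which these nodes occur in the lists when the phase begins.

We check that each reversal preserves acyclicity. When phase $i$ begins, the edges inside $[i-1]$ agree with $x$, and all other edges agree with $\rho$. Let $a'$ be a child of $i$ in an earlier layer than some $a\in Y_i$. There is a directed path from $a'$ to $a$. It stays inside $[i-1]$, so it is present in $x$. Since $x$ is acyclic, $a'\in Y_i$.

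Thus, among the layers formed by the children of $i$, the set $Y_i$ consists of some initial layers and part of the next one. Reversals in this phase do not disturb the order or the layers of the remaining children. Each reversal therefore involves the layer immediately after that of $i$.

An edge entering $[p]$ in $x$ agrees with $\rho$ and is never reversed. So the path stays in $\mathcal A(C)$. Each prefix of the path is the path defined for its own endpoint. These paths therefore form a flip tree $S(C)$ of depth at most $m$. Following the path to $x$ computes its parent and its lists in polynomial time. Membership is tested from the definition.

**Children.** Suppose that a state was reached by reversing $i\to a$. Its children arise from those of the following *candidates* whose reversal gives a member of $\mathcal A(C)$.

1. The edges $i\to a'$, where $a'$ followed $a$ in its former layer. If that layer became empty, $a'$ instead ranges over the layer now following that of $i$, if there is one.
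2. The edges $j\to a'$, where $j>i$ and $a'$ is in the layer following that of $j$.

Let $j_0$ be the first node whose color differs from $c(1)$. At the root we use only the second kind, with $j\ge j_0$. Every $j\ge j_0$ has a smaller neighbor of another color, so every $j$ considered in the second kind supplies a candidate. Hence the candidates can be scanned, in increasing order of their tail, in $O(1)$ operations each.

**Testing a candidate.** For $p\in M$, let $\lambda(p)$ be the largest node outside $[p]$ joined to $[p]$ by an edge. If $[p]$ contains a color other than $c(k)$, then $\lambda(p)=k$. Otherwise $\lambda(p)$ is the last node whose color differs from $c(k)$. So $\lambda$ takes at most two values.

Let $\mu_j$ be the least $p\in M$ with $p<j$ such that no edge inside $[j-1]$ enters $[p]$. Let $q_j$ be the number of edges directed from $j$ into $[\mu_j]$. If no such $p$ exists, put $\mu_j=\infty$ and $q_j=0$.

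Consider a candidate $j\to a'$. Edges whose larger end exceeds $j$ agree with $\rho$, so every $[p]$ with $j\le p<k$ remains entered. For $p\in M$ with $p<\min(j,\mu_j)$, the set $[p]$ is entered inside $[j-1]$. An edge entering $[\mu_j]$ from a node $\ge j$ also enters every $[p]$ with $\mu_j\le p<j$. Since the current state lies in $\mathcal A(C)$, the candidate fails exactly when
$$\mu_j<\infty,\qquad\lambda(\mu_j)=j,\qquad q_j=1,\qquad a'\le\mu_j .$$
This can happen for at most two values of $j$, and for one $a'$ each. So at most two candidates fail at any state.

It remains to maintain $(\mu_j,q_j)$ for the tail being scanned. Reversing $j\to a'$ keeps $\mu_j$, and decreases $q_j$ by one if $a'\le\mu_j<\infty$. When the scan advances from $j$ to $j+1$,
$$\mu_{j+1}=\begin{cases}\mu_j&\text{if }\mu_j<\infty\text{ and }q_j=0,\\ j&\text{otherwise, if }j\in M,\\ \infty&\text{otherwise.}\end{cases}$$
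For finite $\mu_{j+1}$, the value $q_{j+1}$ is the number of nodes in $[\mu_{j+1}]$ whose color differs from $c(j+1)$. It is read from a precomputed table. The scan position and these two numbers occupy $O(1)$ words, which are saved when the cursor moves to a child. ∎

### A.4 Proof of Lemma 2

We process regions by increasing size, and keep for each a member of $\mathbf D(W)$ whose trace is the root of $T(W)$. By (P), we obtain such a representative for the root $r_B$ of each nonempty block $B$. The block of the root clique is nonempty, since its set $\mathcal F$ is empty. Let $r$ be its root.

Extend the representatives of $r$ and $r_B$ to $G[W\cup\partial W]$ by placing $\partial W$ first, in the same order. By (1), the two extensions have no v-structures, so they are Markov equivalent. Chickering's sequence between them reverses only edges inside $W$, and therefore stays in $\mathbf D(W)$. Taking traces gives a path of at most $m$ single reversals from $r$ to $r_B$ in $\mathcal R(W)$.

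Let $\Sigma(W)$ consist of the states on these paths, together with all their ancestors in their own block trees. The paths and the block tree edges make $\Sigma(W)$ a connected graph. Take a breadth-first search tree of this graph, rooted at $r$. Every other state keeps its parent in its block tree. The blocks are disjoint and their roots lie in the spine, so this defines a flip tree $T(W)$.

The depth of a state in $T(W)$ is at most $m$ plus its depth in its block tree. By induction, this is at most
$$m+m+\sum_i2m|W_i|\le2m|W|.$$
Consequently $|\Sigma(W)|\le n(m+1)(2mn+1)$.

The spine is closed under taking parents, both in $T(W)$ and in the block trees. So a state outside it has the same subtree in both.

Given an orientation $y$ of the cut edges in $W$, process the regions $W'\subseteq W$ by increasing size. For each, Theorem 2 and the earlier answers decide whether the restriction of $y$ belongs to $\mathcal R(W')$, and to which block. This takes polynomial time.

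The parent of a spine state is stored. For any other state, we find its block and ask for the parent of its last non-root coordinate. This gives a single chain of at most $n$ queries. Children are found by trying all single reversals. Building a spine requires polynomially many such queries to trees already built. ∎

### A.5 Proof of Lemma 3

We use induction on $|W|$. If $z\in\Sigma(W)$, then $T(W)_z$ is a table atom or a single state. Otherwise, by Lemma 2 and (2), it is a product of subtrees of distinct factors among $S(C),T(W_1),\dots,T(W_t)$. A subtree of $S(C)$ is a clique atom or a single state. We expand the other subtrees by induction and omit one-state factors. The sets $C,W_1,\dots,W_t$ are disjoint and $C$ is nonempty, so there are at most $n$ atoms and at most $n$ recursive calls. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

There are polynomially many table atoms, and each root has at most $m$ children. By Lemmas 1–3, preprocessing takes polynomial time. By (2), Visit$(\sigma,d)$ performs a depth-first traversal of the product of the atoms in $\sigma$. Hence the algorithm traverses $T(V)$ and outputs each trace once. By Proposition 1, this lists each result once.

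**The stack.** We represent $\sigma$ as a linked list of cells. Each cell points to a nonempty suffix of a word and to the next cell. Prepending a nonempty word creates one cell. Removing an atom replaces the first cell in the current call only, and leaves the caller's list intact. Both operations take constant time. Each call needs $O(1)$ space, and the recursion depth is at most $2mn+1$.

**The cursors.** For a table atom, lines 7–10 read stored data. For a clique atom, we move its cursor to $z$, test whether $z$ has a child, and prepend $A_z$ if it does. After the call returns, we move the cursor back. Each of these operations takes constant time by Lemma 1.

We must check that a cursor is in the right position whenever its atom is removed in line 6. An atom $A_z$ created in this way is removed immediately by the call that receives it, and is used only there. The cursor of a stored atom is displaced only while the loop in line 7 runs for that atom. Calls made in this loop handle only its proper subtrees and atoms derived from the rest of $\sigma$. The atoms on a stack have pairwise disjoint sets of nodes, so the stored atom is not used again before its cursor is restored.

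**The delay.** After any reversal, one of three things happens within $O(1)$ operations. The current atom supplies another child. Or the next atom is removed, and it has a child by definition. Or the call returns, and its caller executes line 10 unless the algorithm has ended. So consecutive reversals are $O(1)$ operations apart.

Every second reversal moves from odd depth to even depth. If it descends, an output follows immediately. If it ascends, an output has immediately preceded it. The root is output first, so at most three reversals separate consecutive outputs. This proves Theorem 1.

For Corollary 1, (H2) shows that the set of traces is the product of the sets of traces of the chain components. We start Visit with the concatenation of their words. To list DAGs, we make every node a separate target, so that every edge is cut. ∎

### A.7 Proof of Proposition 2

Let $G$ be the tree formed by five paths of length two that share one end $o$. A member of $\mathbf D(G)$ is determined by its source. Two members differ exactly on the path between their sources. An ordering with at most two reversals per step would thus list the nodes of $G$ with consecutive distances at most two.

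The only nodes within distance two of a leaf are its neighbor and $o$. So a leaf that is neither first nor last must be listed next to $o$. There are at least three such leaves, and only two positions next to $o$. ∎

### A.8 Proof of Theorem 3

We recover a DAG with the current trace, and then compute its $\mathcal I$-essential graph.

**Recovering a DAG.** For $y\in\mathcal R(W)$ in the block $B(C)$, define its *chart* as the pair $(W,C)$ together with the charts of its restrictions to $W_1,\dots,W_t$. The cliques of a chart partition $W$.

Given the chart of $y\in\mathcal R(V)$, treat each of its pairs $(W,C)$ as follows. Direct all edges from $\partial W$ to $C$, and order $C$ consistently with $y$. By (P), this gives a DAG in $\mathbf D(G)$ with trace $y$. It takes $O(n+m)$ operations.

The induction of Lemma 3 also gives a set $\mathrm{fix}(z)$ with the following property. The chart of any state in $T(W)_z$ is the disjoint union of $\mathrm{fix}(z)$ and the charts of its coordinates in the table atoms of the word. For a spine state, $\mathrm{fix}(z)$ is its whole chart if it is a leaf, and is empty otherwise. For any other state, it consists of $(W,C)$, the charts of the coordinates held fixed in (2), and the sets supplied by induction.

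We store $\mathrm{fix}(z)$ with each stored word, and the chart of the root with each table atom. Visit receives one more linked list by value, holding pointers to nonempty stored sets. When it descends to a child $z$ in a table atom, it adds $\mathrm{fix}(z)$ to the list passed down. When it finishes a table atom, it adds the chart of that atom's root to its own list. Each addition takes constant time.

The chart of the state of a call is then the disjoint union of the sets in the list it received and the root charts of the table atoms on the stack it received. It can be read in $O(n)$ operations.

**Finding the chain components.** By (H2), all nodes of a chain component $Z$ have the same set $P_Z$ of parents outside $Z$. They also have the same color, because cut edges are directed. Process the recovered DAG in topological order. Let $v$ be a node with last parent $u$, and let $Z$ be the component of $u$. We claim that
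$$v\in Z\iff c(v)=c(u)\ \text{ and }\ P_Z\subseteq pa(v). \tag{3}$$

The forward implication was just noted. For the converse, suppose that the right side holds and $v\notin Z$. There are no v-structures, so $pa(v)\subseteq pa(u)\cup\{u\}$. Hence $pa(v)=P_Z\cup Q$ for a clique $Q\subseteq Z$ containing $u$. By (G3) and (H2), we can reorient $Z$ within the class so that it starts with $Q$, with $u$ last in $Q$. The edge $u\to v$ is now covered and is not cut. Reversing it stays in the class by Proposition 1. So $v\in Z$, a contradiction.

If $v$ has a parent in its own component, that parent comes after all outside parents of $v$, so $u$ lies in that component too. Therefore, if the test in (3) fails or $v$ has no parents, $v$ is a source of its component. A connected DAG without v-structures has only one source, so $v$ opens a new component, whose outside parents are $pa(v)$.

Since $pa(v)\setminus Z\subseteq P_Z$, the inclusion in (3) is tested by comparing $|pa(v)\setminus Z|$ with $|P_Z|$. All components are thus found in $O(n+m)$ operations. Removing the directions inside them gives the $\mathcal I$-essential graph. ∎

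### A.9 Proof of Proposition 3

Take a clique $\{v,a_1,\dots,a_t\}$. For each $i$, add disjoint sets $A_i$ and $B_i$ of $s$ new nodes each, and make $\{a_i\}\cup A_i$ and $A_i\cup B_i$ cliques. The graph is a UCCG with $t(t+1)/2+2ts^2\le3ts^2$ edges. By Proposition 1 and (G3), the results for the target $v$ correspond to the $2^t$ parent sets $P\subseteq\{a_1,\dots,a_t\}$.

If $a_i\notin P$, then $v\to a_i$. Avoiding v-structures forces all edges from $a_i$ to $A_i$, and then all $s^2$ edges from $A_i$ to $B_i$.

If $a_i\in P$, then $P$ separates $A_i\cup B_i$ from $v$. Edges among nodes separated from $v$ by $P$ remain undirected (AhmadiTeshnizi et al., 2020, Theorem 1).

Two distinct results disagree on some $a_i$, and therefore on these $s^2$ edges. ∎
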